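# A sharp trade-off between cardinality and capacity for single-sink unsplittable flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unsplittable flows to a common destination in a directed network whose arcs limit both their load and the number of commodities they carry. We assume that every commodity fits on every arc. Either constraint alone is easy to round: the cardinality limits can be kept exactly, and the capacities within a factor of 2 by the theorem of Dinitz, Garg and Goemans. We determine the price of keeping both. Fix an integer $\alpha\ge1$ and allow the cardinality limits to be exceeded by the factor $\alpha$. With $n$ commodities, the capacities must then be exceeded by a factor of $\Theta(n^{1/\alpha})$ in the worst case. A polynomial-time rounding attains this bound, and a smaller exponent is NP-hard to achieve even on feasible instances. If the fractional number of commodities on every arc is an integer, the worst-case factor becomes $\Theta(n^{1/(\alpha+1)})$. We also determine the exponents for any fixed number of capacity resources. In particular, the Dinitz–Garg–Goemans theorem has no constant-factor extension to two resources. Even when all demands lie within a factor of $3/2$, the additive rounding error can grow polynomially in $n$.

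**Keywords:** Combinatorial optimization; Unsplittable flows; Cardinality constraints; Integrality gap; Hardness of approximation

## 1 Introduction

Consider a directed graph $G=(\mathcal N,\mathcal A)$ and a set $\mathcal K$ of $n$ commodities. Commodity $k$ must be sent along one path from its origin $o(k)$ to a common destination $t\ne o(k)$. (Reversing all arcs gives the equivalent problem with a common origin.) There are $r\ge1$ resources, such as weight and volume. In resource $h$, commodity $k$ has demand $d_k^h\in\mathbb Z_{>0}$ and arc $a$ has capacity $u_a^h$. Arc $a$ also has a *cardinality limit* $L_a\in\mathbb Z_{>0}$ on the number of commodities that may use it. We write $D^h=\max_k d_k^h$ and make the usual *no-bottleneck assumption* throughout: $u_a^h\ge D^h$ for all $a$ and $h$. The basic case is $r=1$, where we omit $h$.

Let $b_i^k$ equal $1$ at $i=o(k)$, $-1$ at $i=t$ and $0$ elsewhere. A *fractional routing* is a solution of

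$$
\begin{aligned}
&\sum_{a\in\delta^+(i)}x_a^k-\sum_{a\in\delta^-(i)}x_a^k=b_i^k && i\in\mathcal N,\ k\in\mathcal K, &&(1)\\
&\sum_{k\in\mathcal K}x_a^k\le L_a && a\in\mathcal A, &&(2)\\
&\sum_{k\in\mathcal K}d_k^h\,x_a^k\le u_a^h && a\in\mathcal A,\ h=1,\dots,r, &&(3)\\
&0\le x_a^k\le1 && a\in\mathcal A,\ k\in\mathcal K. &&(4)
\end{aligned}
$$

A *routing* consists of one path for each commodity. It is *$(\alpha,\beta)$-feasible* if every arc $a$ carries at most $\alpha L_a$ commodities and a load of at most $\beta u_a^h$ in each resource. Its *congestion* is the least $\gamma$ for which it is $(\gamma,\gamma)$-feasible.

Our starting point is the formulation of Anjum et al. (2026) for unsplittable network design. It records the *level* of each arc, which is the number of commodities on it. Their algorithm branches on arcs first, on levels second and on flows last. At the root, their cardinality bounds follow from the capacities. Once branching has capped or fixed the levels, (2) becomes an independent constraint. Cardinality limits also arise directly, for example from the size of forwarding tables (Cohen et al., 2014).

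This leads to two questions. Can a fractional routing be rounded while both counts and loads stay under control? How much does it help if the levels are already integral?

For one destination and $r=1$, there is good reason to expect a constant-factor rounding. Without (3), flow integrality gives a routing that satisfies (2). Without (2), Dinitz et al. (1999) give a routing that exceeds no capacity by more than $D$. On parallel arcs, the rounding of Shmoys and Tardos (1993) achieves both guarantees at once. We show that on general networks no constant-factor rounding exists, and we find the exact exponent of the loss.

**Contributions.** Let $\rho=\max_h\max_{k,k'}d_k^h/d_{k'}^h$ be the *spread* of the demands, and let $\tau=\min\{\rho,n\}$. All results concern directed networks with one destination, under the no-bottleneck assumption. In items 1–3, the integers $\alpha$ and $r$ are fixed.

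1. *The trade-off.* Every fractional routing can be rounded in polynomial time to an $(\alpha,O(\tau^{1/g}))$-feasible routing, where $g=\lfloor\alpha^{1/r}\rfloor$ (Theorem 1). This is optimal up to a constant factor, even for points that satisfy every valid single-arc inequality (Theorem 6).

2. *The value of integral levels.* If all levels are integral, both statements hold with $g=\lfloor(\alpha+1)^{1/r}\rfloor$. For $r=1$ and limits that may not be exceeded, integral levels thus lower the worst-case loss from $\Theta(\tau)$ to $\Theta(\sqrt\tau)$.

3. *Hardness.* Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the exponent in item 1, even if a feasible routing exists. Minimum congestion is NP-hard to approximate within any constant, already for $r=1$ (Theorem 10).

4. *Nearly equal demands.* For $r=1$, spread at most $3/2$ and integral levels, there are instances on which every routing exceeds a cardinality limit by $\Omega(n^{1/51})$ or a capacity by $\Omega(n^{1/51})\,D$ (Theorem 13).

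Section 2 discusses earlier work. Section 3 gives the rounding procedure and Section 4 the matching lower bounds. Section 5 proves hardness, Section 6 treats nearly equal demands, and Section 7 concludes.

## 2 Literature review

Three lines of work bear on our results. Table 1 compares the relevant guarantees.

**Cardinality-indexed formulations.** Counting the items assigned to a facility has been used to strengthen formulations for generalized assignment (Murthy and Ransbotham, 2019) and concentrator location (Di Francesco et al., 2021). Anjum et al. (2026) bring this index to general networks. They describe the single-arc convex hull level by level, derive cut-set inequalities and report strong root bounds. They do not study rounding guarantees.

**Single-sink unsplittable flows.** Kleinberg (1996) obtained the first constant-factor bound on congestion, and Kolliopoulos and Stein (2001) improved it. Dinitz et al. (1999) proved the additive bound $D$. Later work adds costs (Skutella, 2002), lower bounds on arcs (Morell and Skutella, 2022), planarity (Traub et al., 2024) and transshipment (Debgupta et al., 2026). In all of these papers an arc has one resource.

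**Congestion with many destinations.** Randomized rounding (Raghavan and Thompson, 1987) gives congestion $O(\log|\mathcal A|/\log\log|\mathcal A|)$, and its analysis applies to any fixed number of resources. For arbitrary origin–destination pairs in directed graphs, Leighton et al. (1998) give a matching integrality gap. Chuzhoy and Naor (2006) and Chuzhoy et al. (2007) prove hardness of approximation. These lower bounds rely on distinct destinations to keep each commodity on its intended paths.

**Closest work.** Shepherd and Vetta (2017) prove strong inapproximability of maximum throughput with one sink, both for priority flows and for unsplittable flows without the no-bottleneck assumption. In those models an arc can exclude a commodity outright. In ours, any one commodity may use any arc, and priorities have to be enforced by averaging over many copies of a network.

Several of our tools are known.

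- Grouping similar demands and rounding one flow per group goes back to Kleinberg (1996) and Kolliopoulos and Stein (2001).
- Routing one class in the complement of another is familiar from two-commodity flows in Eulerian digraphs (Frank, 1989).
- The tree of intervals in Section 4.3 is the standard gap example for machine minimization (see Chuzhoy et al., 2004).
- Encoding satisfiability by nested intervals is due to Chuzhoy and Naor (2006). We need a reduction that gains one unit of congestion with *every* class of commodities. Like that of Barto and Kozik (2022), ours uses overlapping partial assignments and avoids the PCP theorem.
- Forcing unique paths by steps in convex position follows Hesse (2003) and Chuzhoy et al. (2007).

To our knowledge, no superconstant lower bound was known for single-sink unsplittable flow with two resources under the no-bottleneck assumption.

Table 1: Rounding guarantees for $r=1$ under the no-bottleneck assumption. Entries are the factors by which the constraints are exceeded. A dash means that the constraint is not controlled, and $\alpha$ is a fixed integer.

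| Result | Setting | Cardinality | Capacity |
|---|---|---|---|
| Flow integrality | one sink | $1$ | – |
| Dinitz et al. (1999) | one sink | – | $2$ |
| Shmoys and Tardos (1993) | parallel arcs | $1$ | $2$ |
| This paper | one sink | $\alpha$ | $\Theta(\tau^{1/\alpha})$ |
| This paper | one sink, integral levels | $\alpha$ | $\Theta(\tau^{1/(\alpha+1)})$ |

## 3 Rounding a fractional routing

This section defines two ways of strengthening the relaxation (1)–(4) and proves the upper bounds.

### 3.1 Integral levels and the arc-set closure

**Definition 1.** The *level* of arc $a$ under a fractional routing $x$ is $\ell_a(x)=\sum_kx_a^k$. We say that $x$ has *integral levels* if every $\ell_a(x)$ is an integer.

**Definition 2.** A set of commodities *fits* on an arc if it respects the cardinality limit and the capacities of the arc. A fractional routing $x$ lies in the *arc-set closure* if, for every $a$, the vector $(x_a^k)_{k\in\mathcal K}$ is a convex combination of incidence vectors of sets that fit on $a$. If $\ell_a(x)$ is an integer, we require these sets to have exactly $\ell_a(x)$ elements.

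In the formulation of Anjum et al. (2026), a point whose level variables are binary has integral levels. A point with integral levels in the arc-set closure also survives their exact per-level separation.

### 3.2 Rounding by demand classes

**Theorem 1.** *Let $\alpha\ge1$ be an integer and let $x$ be a fractional routing. Take $m=\alpha$, or take $m=\alpha+1$ if $x$ has integral levels, and let $g=\lfloor m^{1/r}\rfloor$. Then an $(\alpha,\,4\tau^{1/g}+m)$-feasible routing can be computed from $x$ in time polynomial in $\alpha$ and the input size. For $m=\alpha$, each arc $a$ carries at most $\lceil\ell_a(x)\rceil+\alpha-1$ commodities.*

*Proof.* *Classes.* Put $R=\tau^{1/g}$. Let $e_k^h$ be the largest $e\in\{0,\dots,g-1\}$ with $d_k^h\le D^hR^{-e}$, and round the demand up to $\hat d_k^h=D^hR^{-e_k^h}$.

If $e_k^h<g-1$, then $\hat d_k^h\le Rd_k^h$. Otherwise $\hat d_k^h=RD^h/\tau$, which is at most $Rd_k^h$ if $\tau=\rho$ and equals $RD^h/n$ if $\tau=n$. In all cases $\hat d_k^h\le R(d_k^h+D^h/n)$, so

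$$\sum_k\hat d_k^h\,x_a^k\le R\,(u_a^h+D^h)\le2Ru_a^h. \tag{5}$$

Group the commodities by the vector $(e_k^1,\dots,e_k^r)$. There are at most $g^r\le m$ nonempty classes.

*Separate rounding.* For a class $C$, the sum $x^C=\sum_{k\in C}x^k$ is a flow to $t$ with integer supplies. Hence there is an integer flow $y^C$ with the same supplies and $0\le y^C_a\le\lceil x^C_a\rceil$. A path decomposition of $y^C$ gives one path for each commodity of $C$.

All members of a class have the same rounded demands, and these are at most $D^h$. By (5), the paths of all classes together put a load of at most $2Ru_a^h+mD^h\le(2R+m)u_a^h$ on arc $a$.

If there are at most $\alpha$ nonempty classes, the number of paths on $a$ is at most

$$\sum_C\lceil x_a^C\rceil\le\lceil\ell_a(x)\rceil+\alpha-1\le\alpha L_a,$$

and the proof is complete.

*Integral levels.* In the remaining case, $x$ has integral levels and there are $g^r=\alpha+1$ nonempty classes. One of them, $C_0$, has the vector $(g-1,\dots,g-1)$. It has the smallest rounded demand in every resource.

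Let $C_1$ be another class. Since $y_a^{C_1}\le\lceil x_a^{C_1}\rceil\le\ell_a(x)$, the vector $\ell(x)-y^{C_1}$ is a nonnegative integer flow. Its supplies are those of the commodities outside $C_1$. Decompose it into paths, and give each commodity of $C_0$ its own path from this decomposition. The other classes keep their paths.

The classes $C_0$ and $C_1$ together now put at most $\ell_a(x)$ commodities on $a$. So does each of the other $\alpha-1$ classes, for a total of at most $\alpha L_a$. Because $C_0$ has the smallest rounded demands, its load on $a$ is at most the left-hand side of (5). The total load is therefore at most $(4R+m)u_a^h$. □

The procedure makes no distinction between commodities of the same class, and one might expect a finer method to do much better. The next section shows that for fixed $\alpha$ and $r$ none does.

## 4 Lower bounds from priority networks

We first show that demands and capacities can enforce priorities among commodities. We then apply this to networks in which the priorities force many commodities onto one arc.

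### 4.1 Priority networks and gates

**Definition 3.** A *priority network* $H$ is an acyclic digraph with cardinality limits $L_a\in\mathbb Z_{>0}$, terminals $z_1,\dots,z_p$, and commodities with given origins. The commodities are divided into classes $1,\dots,p$. Class $j$ has $n_j\ge1$ members, and $n_H=\sum_jn_j$.

A path of a class-$j$ commodity is *exact* if it ends at $z_j$, and *proper* if it ends at some $z_i$ with $i\le j$. A routing is exact or proper if all its paths are; it need not respect the limits. An *exact fractional routing* sends one unit from the origin of each commodity to the terminal of its class and satisfies (2). The network is *$\alpha$-overloaded* if every proper routing puts more than $\alpha L_a$ commodities on some arc $a$.

Given $H$, an integer $M$ and demands $d^h(j)$ for the classes, we build a single-sink instance, the *gated instance*, as follows.

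- Take $M$ disjoint copies of $H$, each with its own commodities, and add nodes $t_1,\dots,t_p$ and $t$.
- Join the terminal $z_j$ of each copy to $t_j$ by an arc with limit $n_j$.
- Add the *gate* $(t_j,t)$ with limit $Mn_j$ and capacities $Mn_jd^h(j)$.
- Give every arc $a$ other than a gate the capacities $D^hL_a$.

The instance is acyclic and has $Mn_H$ commodities. It satisfies the no-bottleneck assumption if $Md^h(j)\ge D^h$ for all $h$ and $j$. Every path stays in its own copy up to some terminal $z_j$ and then uses gate $j$. A routing of the gated instance therefore induces a routing of each copy.

**Lemma 2.** *An exact fractional routing of $H$, repeated in every copy, extends to a fractional routing of the gated instance that lies in the arc-set closure. If the former has integral levels, or is a routing, then so is the extension.*

*Proof.* Send class $j$ through gate $j$. On a gate, the resulting vector is the incidence vector of a set that fits. On any other arc $a$, every set of at most $L_a$ commodities fits. The claim for these arcs follows because the polytopes $\{v\in[0,1]^n:\sum_kv_k\le L\}$ and $\{v\in[0,1]^n:\sum_kv_k=L\}$ are integral for integer $L$. All flows outside the copies are binary, which gives the last statement. □

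**Lemma 3.** *Let $H$ be $\alpha$-overloaded, and let $g\ge1$ and $R\ge2$ be integers with $p\le(g+1)^r$. There is a gated instance with $r$ resources, $n=n_HR^g$ commodities and spread at most $R^g$ in which every $(\alpha,\beta)$-feasible routing has*

$$\beta\ge\frac{R}{r\,n_H}\ge\frac{n^{1/g}}{r\,n_H^2}. \tag{6}$$

*Proof.* Choose distinct vectors $e(1),\dots,e(p)\in\{0,\dots,g\}^r$ in decreasing lexicographic order. Set $d^h(j)=R^{e_h(j)}$ and $M=R^g$. All demands lie between $1$ and $M$, so the no-bottleneck assumption holds.

Consider an $(\alpha,\beta)$-feasible routing and a commodity that reaches gate $j$ on an improper path. Its class $i$ satisfies $i<j$, so $d^h(i)\ge Rd^h(j)$ for some $h$. For a given $h$, gate $j$ carries at most $\beta Mn_j/R$ such commodities.

Summing over $h$ and $j$, at most $r\beta Mn_H/R$ paths are improper. If $\beta<R/(rn_H)$, this number is less than $M$, so some copy is routed properly. That copy has an arc $a$ with more than $\alpha L_a$ commodities, a contradiction. The second inequality in (6) follows from $n^{1/g}\le n_HR$. □

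The next lemma makes the levels integral at the price of one more class.

**Lemma 4.** *Let $H$ be a priority network with $p$ classes and an exact fractional routing. There is a priority network $H^+$ with $p+1$ classes and one additional commodity per arc of $H$ such that:*

*(i) $H^+$ has an exact fractional routing with integral levels;*

*(ii) the arcs of $H$ keep their limits, and every proper (exact) routing of $H^+$ restricts to a proper (exact) routing of $H$.*

*Proof.* Let $\ell_a$ be the levels of the given fractional routing. Add a terminal $z_{p+1}$ and an arc $(v,z_{p+1})$ for every node $v$ of $H$. For each arc $a=(v,w)$ of $H$, add a commodity of class $p+1$ with origin $v$. It sends $\lceil\ell_a\rceil-\ell_a$ along $a$ and $(w,z_{p+1})$, and the rest of its unit along $(v,z_{p+1})$.

Every old arc now has level $\lceil\ell_a\rceil\le L_a$. In the aggregated balance equation at an old node $v$, all terms except the level of $(v,z_{p+1})$ are integers, so this level is an integer too. Take the maximum of this level and $1$ as the limit of the new arc. This proves (i).

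No arc leaves $z_{p+1}$, so a path that ends at an old terminal uses only old arcs. This proves (ii). □

### 4.2 Nested systems

**Definition 4.** A *nested system* of depth $p$ consists of a rooted tree with all leaves at depth $p$, and nonempty classes $1,\dots,p$ of commodities. The nodes of the tree are called *segments*. Each commodity of class $j$ has a nonempty list of segments of depth $j$.

A *selection* picks one segment from each list. It is *disjoint* if no segment is picked twice and no picked segment lies below another. The root is *stacked*, and any other segment is stacked if it is picked and its parent is stacked.

A nested system defines a priority network. Number the leaves $1,2,\dots$ in depth-first order and form the directed path $v_1,w_1,v_2,w_2,\dots$, in which the arc $(v_i,w_i)$ represents leaf $i$. The leaves below a segment $S$ form an interval $\{i,\dots,i'\}$, and we write $v(S)=v_i$ and $w(S)=w_{i'}$.

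For each segment $S$ of depth $j\ge1$, add an *exit arc* $(w(S),z_j)$. Give each commodity $k$ its own origin, with an *entry arc* $(o(k),v(S))$ for every $S$ on its list. All limits equal $1$. The *direct path* of $k$ through $S$ enters at $v(S)$ and leaves by the exit arc of $S$.

**Lemma 5.** *(i) The direct paths of a disjoint selection form an exact routing that respects all limits. (ii) If every selection has a stacked leaf, then the network is $(p-1)$-overloaded.*

*Proof.* (i) The picked segments have disjoint intervals of leaves, so their direct paths are arc-disjoint.

(ii) The entry arcs of a proper routing define a selection. Suppose that a commodity of class $j$ picks $S$. An exit to a terminal $z_i$ with $i\le j$ follows the last leaf of a segment of depth $i$. That leaf is also the last leaf of a segment of depth $j$. The path therefore cannot leave before $w(S)$, and it uses the arcs of all leaves below $S$. The arc of a stacked leaf thus carries a commodity of each of the $p$ classes. □

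### 4.3 Tightness of the rounding

For $p\ge2$, let $H_p$ be the priority network of the following nested system. The tree is the complete $p$-ary tree of depth $p$. Each non-leaf segment of depth $j-1$ has one commodity of class $j$, whose list consists of the $p$ children of that segment.

Following the picks down from the root leads to a stacked leaf, so $H_p$ is $(p-1)$-overloaded. Sending $1/p$ along every direct path puts at most $1/p$ of each class on any arc. This is an exact fractional routing.

The network has at most $p^p$ commodities and at most $6p^p$ arcs. Hence both $H_p$ and $H_p^+$ have at most $7p^p$ commodities.

**Theorem 6.** *Fix integers $\alpha,r\ge1$ and $m\in\{\alpha,\alpha+1\}$, and let $g=\lfloor m^{1/r}\rfloor$. There are a constant $c=c(\alpha,r)>0$ and acyclic instances with $r$ resources, arbitrarily large $n$ and $\rho\le n$ such that:*

*(i) there is a fractional routing in the arc-set closure, which has integral levels if $m=\alpha+1$;*

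*(ii) every $(\alpha,\beta)$-feasible routing has $\beta\ge c\,n^{1/g}\ge c\,\rho^{1/g}$.*

*Proof.* Let $H=H_{\alpha+1}$ if $m=\alpha$, and $H=H_{\alpha+1}^+$ if $m=\alpha+1$. In both cases $H$ is $\alpha$-overloaded and has $m+1\le(g+1)^r$ classes. Apply Lemma 3 with any $R\ge2$. Part (i) follows from Lemmas 2 and 4. Part (ii) is (6), with $c=1/(rn_H^2)$. □

Theorem 1 is thus optimal up to a constant factor, as a function of either $n$ or $\rho$.

**Example 1.** Let $\alpha=r=1$. The network $H_2$ has one heavy commodity that chooses between two segments. Each segment contains a light commodity that chooses between its two leaves. The gated instance has $R$ copies, demands $R$ and $1$, and gates of capacities $R^2$ and $2R$.

A heavy commodity can reach the first gate only by traversing a whole segment, and then it shares an arc of limit $1$ with a light commodity. A routing that respects the limits must therefore send all $R$ heavy commodities through the second gate. The load there is at least $R^2$, which is $\rho/2$ times the capacity.

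Letting $\alpha$ grow gives bounds on the congestion.

**Corollary 7.** *For every fixed $r\ge1$, there are instances with arbitrarily large $n$ that have a fractional routing with integral levels in the arc-set closure, and on which every routing has congestion*

$$\Omega\Big(\big(\log n/\log\log n\big)^{r/(r+1)}\Big).$$

*For $r=1$ and $\tau\ge16$, every instance with a fractional routing has a routing of congestion $O(\log\tau/\log\log\tau)$.*

*Proof.* In the proof of Theorem 6, take $m=\alpha+1$ and $R=2r\alpha n_H$. By (6), no routing is $(\alpha,\alpha)$-feasible. We have $2^\alpha\le n_H\le7(\alpha+1)^{\alpha+1}$ and $n=n_HR^g$. Hence $\log n=O(\alpha^{1+1/r}\log\alpha)$ and $\log\alpha=O(\log\log n)$, which gives the lower bound.

For the upper bound, apply Theorem 1 with $m=\alpha=\lceil2\log\tau/\log\log\tau\rceil$. Then $\tau^{1/\alpha}\le\sqrt{\log\tau}$. □

A cardinality limit is a resource in which all demands equal $1$. Corollary 7 with $r=1$ therefore rules out any constant-factor version of the Dinitz–Garg–Goemans theorem for two resources.

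## 5 Hardness of approximation

Theorem 6 concerns particular relaxations. We now show that, unless $\mathrm P=\mathrm{NP}$, its exponent for $m=\alpha$ also limits every polynomial-time algorithm. The reduction must produce congestion $\alpha+1$ with exactly $\alpha+1$ classes, since additional classes would lower the exponent in Lemma 3.

### 5.1 Queries and conflicts

Let $\varphi$ be a 3-CNF formula with three distinct variables in each clause, and let $q\ge1$ be an integer. A *query* is a $q$-tuple of clauses. An *answer* consists of a query together with an assignment to its variables that satisfies all its clauses. Two answers *conflict* if they give different values to some variable.

**Lemma 8.** *Let $\varphi$ be unsatisfiable. Suppose that every query is given an answer and one of at most $q$ colors. Then two queries of the same color have conflicting answers.*

*Proof.* Suppose not. For each color $i\in\{1,\dots,q\}$, the answers of that color extend to a common assignment to all variables. This assignment violates some clause $C_i$, so no query of color $i$ contains $C_i$. The query $(C_1,\dots,C_q)$ then has no color, a contradiction. □

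### 5.2 The reduction

**Lemma 9.** *For every fixed $p\ge2$, a nested system of depth $p$ with the following properties can be built from $\varphi$ in polynomial time.*

*(i) If $\varphi$ is satisfiable, there is a disjoint selection.*

*(ii) If $\varphi$ is unsatisfiable, every selection has a stacked leaf.*

*Proof.* Put $q=p2^p$, and let $\mathcal B$ be the set of all answers. If some query has no answer, then $\varphi$ is unsatisfiable and we output the system of Section 4.3. We may therefore assume that every query has an answer.

*Construction.* Together with the segments of depth $j$, we define a family $\mathcal T_j$ of *tests*. Each test is a set of $2^j$ segments of depth $j$. The only test in $\mathcal T_0$ consists of the root. For $j=0,\dots,p-1$ we proceed as follows.

- The children of a segment $S$ of depth $j$ are the triples $(S,T,b)$ with $T\in\mathcal T_j$ and $b\in\mathcal B$.
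- Class $j+1$ has a commodity $(T,Q)$ for every $T\in\mathcal T_j$ and every query $Q$. Its list consists of the triples $(S,T,b)$ with $S\in T$ and $b$ an answer to $Q$.
- The family $\mathcal T_{j+1}$ consists of all sets

$$\bigcup_{S\in T^*}\big\{(S,T_S,b_S),\ (S,T_S,b'_S)\big\}, \tag{7}$$

where $T^*\in\mathcal T_j$ and, for every $S\in T^*$, the test $T_S$ belongs to $\mathcal T_j$ and the answers $b_S,b'_S$ conflict.

Conflicting answers exist, for instance to a query that repeats one clause. All families $\mathcal T_j$ and all classes are therefore nonempty. The set $\mathcal B$ has polynomial size, and $|\mathcal T_{j+1}|\le|\mathcal T_j|\,(|\mathcal T_j||\mathcal B|^2)^{2^j}$. For fixed $p$, the construction thus takes polynomial time.

*Proof of (i).* Let $\sigma$ satisfy $\varphi$. Call a segment *free* if neither it nor any of its ancestors is picked. We define the selection class by class, and maintain that every test in $\mathcal T_j$ contains a free segment. This holds for $j=0$.

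For each $T\in\mathcal T_j$, fix a free segment $S(T)\in T$. Commodity $(T,Q)$ picks $(S(T),T,b)$, where $b$ is the answer to $Q$ given by $\sigma$. Different commodities pick different children of free segments, so the selection remains disjoint.

Now consider a test (7), and let $S=S(T^*)$. At least one of $b_S$ and $b'_S$ disagrees with $\sigma$. The corresponding child of $S$ is not picked, so it is free.

*Proof of (ii).* Fix any selection. Call a test *stacked* if all its segments are stacked. We prove the following claim by induction on $j=0,\dots,p$.

> For every coloring of the stacked segments of depth $j$ with at most $p-j+1$ colors, some test in $\mathcal T_j$ is stacked and monochromatic.

The claim holds for $j=0$. Assume that it holds for some $j<p$, and let $\chi$ color the stacked segments of depth $j+1$ with at most $p-j$ colors.

Call a stacked segment $S$ of depth $j$ *marked* if, for some $T\in\mathcal T_j$ and some conflicting answers $b,b'$, the children $(S,T,b)$ and $(S,T,b')$ are stacked and have the same color. For each marked segment, fix one such pair of children.

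Every stacked test $T\in\mathcal T_j$ contains a marked segment. To see this, let $(S_Q,T,b_Q)$ be the segment picked by commodity $(T,Q)$. It is stacked because $S_Q\in T$. Give the query $Q$ the answer $b_Q$ and the color $\big(S_Q,\chi(S_Q,T,b_Q)\big)$. At most $2^jp\le q$ colors occur. By Lemma 8, two queries $Q,Q'$ of the same color have conflicting answers, so the segment $S_Q=S_{Q'}$ is marked.

Give each marked segment the color of its fixed pair, and give all other stacked segments of depth $j$ one new color. This uses at most $p-j+1$ colors. By induction, some $T^*\in\mathcal T_j$ is stacked and monochromatic.

The test $T^*$ contains a marked segment, so its color is not the new one. Hence all its segments are marked. The union of their fixed pairs has the form (7), is stacked and is monochromatic under $\chi$. This proves the claim for $j+1$.

For $j=p$, the claim gives a stacked test, and hence a stacked leaf. □

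**Theorem 10.** *Fix integers $\alpha,r\ge1$, let $g=\lfloor\alpha^{1/r}\rfloor$, and fix $0<\varepsilon<1/g$. On acyclic instances with $r$ resources and $\rho\le n$, it is NP-hard to distinguish between the following cases:*

*(i) there is a $(1,1)$-feasible routing;*

*(ii) there is no $(\alpha,n^{1/g-\varepsilon})$-feasible routing.*

*Moreover, minimum congestion is NP-hard to approximate within any constant factor, already for $r=1$.*

*Proof.* Apply Lemma 9 with $p=\alpha+1\le(g+1)^r$, and let $H$ be the resulting priority network. Form the gated instance of Lemma 3 with $R=(2r\alpha n_H^2)^{\lceil1/\varepsilon\rceil}$. It has polynomial size.

If $\varphi$ is satisfiable, Lemmas 5(i) and 2 give a $(1,1)$-feasible routing.

Otherwise $H$ is $\alpha$-overloaded by Lemma 5(ii). By (6) and $n^\varepsilon\ge R^\varepsilon>rn_H^2$, every $(\alpha,\beta)$-feasible routing has $\beta>n^{1/g-\varepsilon}$. The first inequality in (6) also gives $\beta>\alpha$, so every routing has congestion greater than $\alpha$. Since $\alpha$ is an arbitrary constant, the last statement follows. □

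## 6 Additive bounds for nearly equal demands

For $r=1$ and bounded spread, Theorem 1 gives constant congestion. One could still hope for an additive guarantee of the kind proved by Dinitz et al. (1999), with a few extra commodities and a few extra multiples of $D$ on each arc. We show that this fails for spread $3/2$, the ratio between the ends of the demand range in the random instances of Anjum et al. (2026). Throughout this section, $r=1$.

### 6.1 Gates with nearly equal demands

If counts and loads are both nearly tight, the gates can distinguish commodities whose demands differ only slightly.

**Lemma 11.** *Let $H$ be a priority network with $p$ classes in which every exact routing exceeds some limit by at least $E\ge1$. Form the gated instance with $M\ge2$ copies and demands $d(j)=2p+j$. Suppose that a routing puts fewer than $L_a+E$ commodities on every arc $a$. Then it exceeds the capacity of some gate by at least*

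$$\frac{M-9p^3E}{6p^3}\,D.$$

*Proof.* Here $D=3p$, the spread is below $3/2$, and the no-bottleneck assumption holds. Let $y_{ij}$ be the number of class-$i$ commodities on gate $j$. The excess count and excess load of gate $j$ are

$$\mu_j=\sum_iy_{ij}-Mn_j,\qquad\eta_j=\sum_id(i)\,y_{ij}-Mn_jd(j).$$

We have $\mu_j<E$. Every commodity uses exactly one gate, so $\sum_jy_{ij}=Mn_i$ and $\sum_j\eta_j=0$. In particular, $\eta=\max_j\eta_j$ is nonnegative.

No copy is routed exactly, so $\sum_{i\ne j}y_{ij}\ge M$. Expanding the square and then using $\sum_j\eta_j=0$ gives

$$
\begin{aligned}
M\le\sum_{i,j}y_{ij}\big(d(i)-d(j)\big)^2
&=\sum_jd(j)^2\mu_j-2\sum_jd(j)\,\eta_j\\
&=\sum_jd(j)^2\mu_j+2\sum_j\big(D-d(j)\big)\eta_j\ \le\ 9p^3E+2p^2\eta.
\end{aligned}
$$

Solving for $\eta$ proves the lemma. □

### 6.2 A network with polynomial excess

**Lemma 12.** *For every integer $E\ge1$ there is a priority network with $O(E^{12})$ commodities, each in its own class, and $O(E^{14})$ arcs, with the following properties. It has an exact fractional routing, and every exact routing exceeds some limit by at least $E$.*

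*Proof.* *Points and lines.* Put $\Delta=64E^2$ and $W=4\Delta$. A *line* is specified by a direction $i\in\{1,\dots,\Delta\}$ and a start $w_0\in\{1,\dots,2W\Delta\}\times\{1,\dots,2W\Delta^2\}$. Its *points* are $\big(s,\,w_0+s(i,i^2)\big)$ for $s=0,\dots,W$. The number of lines is $\nu=4W^2\Delta^4=O(E^{12})$.

Call a point $(s,w)$ *inner* if $1\le s\le W$ and

$$w\in\{W\Delta+1,\dots,2W\Delta\}\times\{W\Delta^2+1,\dots,2W\Delta^2\}.$$

There are $W^3\Delta^3=\nu$ inner points. Each lies on exactly $\Delta$ lines, one in each direction.

*The network.* For every point $\pi$ that lies on a line, create two arcs $a(\pi,0)$ and $a(\pi,1)$, each on its own pair of nodes. For every line $\lambda$ and every point $\pi$ on it, we fix a bit $\xi(\lambda,\pi)$ below.

Each line $\lambda$ has one commodity, with its own origin and terminal. For $b\in\{0,1\}$, add connecting arcs to form a path $P(\lambda,b)$ from this origin to this terminal. The path traverses the arcs $a(\pi,b\oplus\xi(\lambda,\pi))$ for the points $\pi$ of $\lambda$, in order. The network is acyclic and has $O(\nu W)=O(E^{14})$ arcs.

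Send $1/2$ along every path $P(\lambda,b)$, and let the limit of each arc be its level rounded up. This is an exact fractional routing. Both arcs of an inner point have limit $\Delta/2$.

*Exact paths.* An exact path for a line $\lambda$ of direction $i$ leads from the first point of $\lambda$ to its last point. It does so by $W$ steps $(i_s,i_s^2)$, so $\sum_si_s=Wi$ and $\sum_si_s^2=Wi^2$. Hence $\sum_s(i_s-i)^2=0$, and every step has direction $i$.

A point and a direction determine the line, so the path uses only connecting arcs of $\lambda$. The paths $P(\lambda,0)$ and $P(\lambda,1)$ are internally disjoint, so it is one of them. There are thus exactly $2^\nu$ exact routings.

*The bits.* Choose the bits $\xi(\lambda,\pi)$ independently and uniformly, and fix a value $b_\lambda$ for every line. For an inner point $\pi$, let $X_\pi$ be the number of paths $P(\lambda,b_\lambda)$ that use $a(\pi,0)$. The variables $X_\pi$ are independent and binomial with parameters $\Delta$ and $1/2$.

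Each value of such a variable has probability at most $1/\sqrt\Delta$. Therefore

$$\Pr\big[\,|X_\pi-\Delta/2|<E\,\big]\le\frac{2E-1}{8E}<\frac14.$$

The probability that, for some choice of $(b_\lambda)$, this event occurs at all $\nu$ inner points is less than $2^\nu4^{-\nu}<1$. We can thus fix the bits so that every exact routing has an inner point with $|X_\pi-\Delta/2|\ge E$. One of the two arcs of that point carries at least $\Delta/2+E$ commodities. □

**Theorem 13.** *Each of the following holds for a family of acyclic instances with $r=1$, spread at most $3/2$ and arbitrarily large $n$, all of which have a fractional routing with integral levels in the arc-set closure.*

*(i) Fix an integer $E\ge1$. Every routing with fewer than $L_a+E$ commodities on each arc $a$ exceeds some capacity by at least $c_EnD$, where $c_E>0$ depends only on $E$.*

*(ii) Every routing exceeds some limit by at least $cn^{1/51}$ or some capacity by at least $cn^{1/51}D$, where $c>0$ is an absolute constant.*

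*Proof.* In both parts, the fractional routing comes from Lemmas 2 and 4.

(i) Take $H=H_{E+1}^+$. Exact routings are proper, so each of them puts at least $E+1$ commodities on an arc of limit $1$. Apply Lemma 11 with $M\ge18p^3E$. The excess load is at least $MD/(12p^3)$. Since $n=Mn_H$, and $p$ and $n_H$ depend only on $E$, the claim follows.

(ii) Apply Lemma 4 to the network of Lemma 12. The resulting network $H$ has $p=O(E^{12})$ classes and $n_H=O(E^{14})$ commodities. Apply Lemma 11 with $M=15p^3E=O(E^{37})$. Every routing then exceeds a limit by at least $E$ or a capacity by at least $ED$, and $n=Mn_H=O(E^{51})$. □

## 7 Conclusions and future research

We studied single-sink unsplittable flows with cardinality limits in directed networks, under the no-bottleneck assumption. For fixed $\alpha$ and $r$, grouping the commodities by size and rounding one flow per group is optimal up to a constant factor. Single-arc inequalities do not improve the worst case, and no polynomial-time algorithm improves the exponent unless $\mathrm P=\mathrm{NP}$. Integral levels are worth exactly one more group. They do not lead to an additive rounding theorem, even for nearly equal demands.

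These are worst-case statements about limits that are imposed independently of the capacities. They are consistent with the strong bounds that cardinality indexing gives on benchmark instances.

Three questions remain open. First, our bounds do not match when $\alpha$ grows with $n$. For $r=1$, Corollary 7 leaves the worst-case congestion between $\sqrt{\log n/\log\log n}$ and $\log n/\log\log n$, up to constants. Second, we have not tried to optimize the exponent $1/51$ in Theorem 13, and its best value is unknown. Third, our constructions use the directions of the arcs and are not planar in general, so better trade-offs may hold in undirected or planar networks.
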